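# Local limit theorems at exponentially small scales for recursive distribution estimators using Bernstein polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive Bernstein estimator of a distribution function is known to satisfy a pointwise central limit theorem. We show that its law, although discrete, can be replaced by a smooth density on exponentially short intervals. We work at an interior point $x$ near which the density of the data is bounded below. The stepsizes $\gamma_n$ and the orders $m_n$ vary regularly, with indices $-\alpha\in[-1,0)$ and $a\in(0,2\alpha)$. If $\lim n\gamma_n>1/2$, we obtain expansions of every order, with relative error, from the centre of the law to the large deviation range. If $0<\lim n\gamma_n\le1/2$, we obtain a local limit theorem with a possibly non-Gaussian limit. For $\gamma_n=1/n$ and a bounded, continuous, positive density, we study the shortest possible length $e^{-L_n}$. When $a<1$, one can take $L_n=\rho m_n$ for any $\rho<-\log\min(x,1-x)$, and this constant is optimal if $1/x$ is an integer. When $1<a<2$, the critical order of $L_n$ is $n^2/m_n$ at every $x$.

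**Key words:** Distribution estimation; Stochastic approximation algorithm; Bernstein polynomial; Local limit theorem; Saddlepoint expansion.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations from an unknown distribution function $F$ on $[0,1]$, and fix $x\in(0,1)$. Jmaei and Slaoui (n.d.), see also Jmaei, Slaoui and Dellagi (2017), combined the scheme of Robbins and Monro (1951) with the Bernstein smoothing of Vitale (1975). Given stepsizes $(\gamma_n)$ and orders $(m_n)$, put

$$b_j(m,x)=\binom mjx^j(1-x)^{m-j},\qquad Z_n=\sum_{j=0}^{m_n}\mathbb I\Big\{X_n\le\frac j{m_n}\Big\}b_j(m_n,x).$$

Their estimator starts from $F_0(x)=0$ and is updated by $F_n(x)=(1-\gamma_n)F_{n-1}(x)+\gamma_nZ_n$. Equivalently,

$$F_n(x)=\sum_{k=1}^nw_{n,k}Z_k,\qquad w_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j).\tag{1}$$

Their main theorem concerns a twice continuously differentiable $F$. It gives a Gaussian weak limit for $\gamma_n^{-1/2}(F_n(x)-F(x))$ when $\gamma_n^{-1/2}m_n^{-1}$ converges, and a limit in probability for $m_n(F_n(x)-F(x))$ when this ratio tends to infinity. Slaoui (2022) added moderate deviation principles, which describe probabilities on the logarithmic scale. For the non-recursive estimator, asymptotic normality is treated by Leblanc (2012) and Ouimet (2021), and explicit exponential bounds by Adell, Alcalá and Sangüesa (2025).

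Finer approximations meet two obstacles. Each $Z_k$ takes finitely many values, and $Z_k$ tends in law to a Bernoulli variable when $F$ is continuous. The local limit theorems for Robbins-Monro procedures of Konakov, Mammen and Huang (2023) require innovations with smooth densities. For $\gamma_n=1/n$, even the weak Cramér condition of Angst and Poly (2017) fails, at the multiples of $2\pi$. Kernel smoothing of an indicator is known to restore Edgeworth expansions (Chen and Hall (1993), García-Soidán, González-Manteiga and Prada-Sánchez (1997)), but there the summands have an absolutely continuous part.

Our purpose is to replace the weak limit by an approximation of $\mathbb P(F_n(x)\in J)$ with relative error of arbitrary polynomial order, and to find how short the interval $J$ may be. The main case is $\lim n\gamma_n>1/2$. We need a lower bound on the density near $x$, which cannot be omitted, but no smoothness of $F$. For the parameters recommended by Jmaei and Slaoui, the approximation holds on intervals of length $\exp(-cn^{2/3})$. The reason is that the values of $Z_k$ are binomial tail probabilities, whose differences occur at every scale from $1$ to $e^{-cm_k}$. Lemma 2 turns this fact into a Fourier estimate.

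## 2 Assumptions and Notations

*Definition* 1 (Galambos and Seneta (1973)). A positive sequence $(u_n)$ belongs to $\mathcal{GS}(\beta)$ if $n(1-u_{n-1}/u_n)\to\beta$.

Such a sequence satisfies $u_n=n^{\beta+o(1)}$, and $u_k/u_n-(k/n)^\beta\to0$ uniformly for $k/n$ in compact subsets of $(0,\infty)$ (Bojanic and Seneta (1973)). We use the following assumptions.

(A1) There is an open interval $I\subset(0,1)$ containing $x$ such that, on each compact subinterval of $I$, the law of $X_1$ dominates a positive multiple of Lebesgue measure.

(A2) $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $0<\alpha\le1$.

(A3) The $m_n$ are positive integers, and $m_n\sim\tilde m_n$ for some $(\tilde m_n)\in\mathcal{GS}(a)$ with $0<a<2\alpha$.

(A4) The limit $\xi=\lim(n\gamma_n)^{-1}$ exists and is finite.

Assumption (A1) holds if $F$ has a density $f$ that is continuous and positive at $x$. Assumptions (A2)–(A4) contain the range considered by Jmaei and Slaoui, in which $\alpha>1/2$ and $a<1$. The sequence $\tilde m_n$ allows for rounding. Note that $\alpha\xi=\xi$, because $\xi=0$ when $\alpha<1$.

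We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $|J|$ for the length of an interval. We set

$$\mu_n=\mathbb E F_n(x),\qquad s_n^2=\operatorname{Var}F_n(x),\qquad\delta_{n,r}=\gamma_n^{-(r+3)/2}\sum_{k=1}^n|w_{n,k}|^{r+3},$$

$$D(y)=y\log\frac yx+(1-y)\log\frac{1-y}{1-x},\qquad\kappa=\sup_{y\in I}D(y).$$

If $I=(0,1)$, then $\kappa=-\log\min(x,1-x)$. When $F$ is twice differentiable at $x$, with $f=F'$, we also set

$$b(x)=\frac{x(1-x)f'(x)}2,\qquad\sigma^2(x)=F(x)(1-F(x)),\qquad V(x)=f(x)\sqrt{\frac{x(1-x)}\pi}.$$

The constant in $V$ is the corrected one of Ouimet (2021).

*Definition* 2. A sequence $L_n\ge1$ is *admissible* if

$$\limsup_{n\to\infty}\frac{L_n}{m_n}<\kappa\qquad\text{and}\qquad\gamma_n\sqrt{m_nL_n}\,\frac{\log n}{\log(2+m_n/L_n)}\to0.$$

If $a<\alpha$, the first condition implies the second. If $a>\alpha$, admissibility is equivalent to $\gamma_n^2m_nL_n\to0$, since this forces $m_n/L_n\ge(\gamma_nm_n)^2\ge n^c$ for some $c>0$ and large $n$. The sequence $1+A\log n$ is admissible for every $A>0$.

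Finally we define the saddlepoint densities, in the manner of Daniels (1954). Let $K_n(\theta)=\log\mathbb Ee^{\theta F_n(x)}$. For $t$ in the range of $K_n'$, define $\theta$, $s$ and $\lambda_j$ by

$$K_n'(\theta)=t,\qquad s^2=K_n''(\theta),\qquad\lambda_j=K_n^{(j)}(\theta)/s^j.$$

Define polynomials $P_l$ by the formal identity $\exp\big(\sum_{j\ge3}\lambda_j\zeta^jz^{j-2}/j!\big)=\sum_{l\ge0}P_l(\zeta)z^l$, and put

$$g_r=\sum_{l=0}^rP_l\Big(-\frac d{dy}\Big)\varphi,\qquad p_{n,r}(y;t)=\frac{e^{K_n(\theta)-\theta y}}s\,g_r\Big(\frac{y-t}s\Big).$$

Thus $g_0=\varphi$ and $g_1(y)=\varphi(y)\{1+\lambda_3(y^3-3y)/6\}$. For $t=\mu_n$ we have $\theta=0$, and $p_{n,r}(\cdot\,;\mu_n)$ is the usual Edgeworth density.

## 3 Main Results

We begin with the centring and the scale. The following proposition is essentially due to Jmaei and Slaoui, and links our statements to theirs.

*Proposition* 1 (Bias and variance). Let (A2)–(A4) hold, and let $F$ be twice differentiable at $x$.

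1. If $\xi<2$ and $\gamma_n^{-1/2}m_n^{-1}\to c\in[0,\infty)$, then $\gamma_n^{-1/2}(\mu_n-F(x))\to 2c\,b(x)/(2-\xi)$ and $s_n^2/\gamma_n\to\sigma^2(x)/(2-\xi)$.
2. If $a\xi<1$ and $\gamma_n^{-1/2}m_n^{-1}\to\infty$, then $m_n(\mu_n-F(x))\to b(x)/(1-a\xi)$ and $m_ns_n\to0$.

We now state the main theorem. The intervals may be open, closed or half-open, and need not be bounded.

*Theorem* 1 (Local expansions of every order). Let (A1)–(A4) hold with $\xi<2$. Fix an admissible sequence $(L_n)$, an integer $r\ge0$ and $\varepsilon\in(0,1/2)$.

1. Uniformly over all intervals $J$ with $|J|\ge e^{-L_n}$,
$$\mathbb P(F_n(x)\in J)=\int_Jp_{n,r}(y;\mu_n)\,dy+O\big(\delta_{n,r}\min\{1,|J|/s_n\}\big).\tag{2}$$
2. Let $t_J$ be the point of the closure of $J$ nearest to $\mu_n$. Uniformly over all intervals with $|J|\ge e^{-L_n}$ and $t_J\in[\varepsilon,1-\varepsilon]$,
$$\mathbb P(F_n(x)\in J)=\big(1+O(\delta_{n,r})\big)\int_Jp_{n,r}(y;t_J)\,dy.\tag{3}$$

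Moreover, $\delta_{n,r}=O(n^{-c(r+1)})$ for some $c>0$ independent of $r$, and $\delta_{n,r}\asymp\gamma_n^{(r+1)/2}$ if $\xi\le1$.

At points where $f(x)>0$, the central limit theorem of Jmaei and Slaoui follows from Proposition 1 and the case $r=0$, $J=(-\infty,y]$ of (2). Half-lines in (3) give tail asymptotics of the kind found by Bahadur and Ranga Rao (1960) for sample means.

*Corollary* 1. Under the assumptions of Theorem 1, uniformly for $\mu_n\le t\le1-\varepsilon$,

$$\mathbb P(F_n(x)\ge t)=e^{K_n(\theta)-\theta t+\theta^2s^2/2}\big(1-\Phi(\theta s)\big)\big(1+O(\delta_{n,0})\big).$$

In particular, if $t_n-\mu_n\to0$ and $(t_n-\mu_n)/s_n\to\infty$, we recover the pointwise moderate deviation estimate $\log\mathbb P(F_n(x)\ge t_n)\sim-(t_n-\mu_n)^2/(2s_n^2)$.

The second part of the theorem of Jmaei and Slaoui also allows $\xi\ge2$. Small stepsizes are known to produce non-Gaussian limits in stochastic approximation (Major and Révész (1973)). The next theorem shows that the local approximation persists in this range.

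*Theorem* 2 (Small stepsizes). Let (A1)–(A4) hold with $\xi\ge2$, and let $(L_n)$ be admissible. There is a real-analytic probability density $g$ such that, uniformly over bounded intervals with $|J|\ge e^{-L_n}$,

$$\mathbb P(F_n(x)\in J)=\int_J\frac1{s_n}\,g\Big(\frac{y-\mu_n}{s_n}\Big)dy+o\Big(\frac{|J|}{s_n}\Big).\tag{4}$$

Put $d_k=\gamma_k/\prod_{j=k_0}^k(1-\gamma_j)$, where $\gamma_j<1$ for $j\ge k_0$. If $\sum d_k^2=\infty$, then $g=\varphi$. Otherwise, and in particular if $\xi>2$, $g$ is not Gaussian.

We say that *the local limit theorem holds at scale $e^{-L_n}$* if (4) holds with $g=\varphi$, uniformly over intervals of that length. The following theorem shows that both conditions of Definition 2 reflect real thresholds.

*Theorem* 3 (Critical scales). Let $\gamma_n=1/n$ and let (A3) hold. Suppose that $F$ has a bounded density which is continuous and positive on $(0,1)$. Let $L_n\ge1$.

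1. Let $a<1$ and $L_n/m_n\to\rho$. The local limit theorem holds at scale $e^{-L_n}$ if $\rho<-\log\min(x,1-x)$. It fails if $x$ is rational with denominator $q$ and $\rho>\log q$. Hence the critical value is $\log q$ at $x=1/q$ and at $x=1-1/q$.
2. Let $1<a<2$. At every $x\in(0,1)$, the local limit theorem holds at scale $e^{-L_n}$ if $L_nm_n/n^2\to0$, and fails if $L_nm_n/n^2\to\infty$.

Neither (A1) nor the strict inequality $a<2\alpha$ can be removed from Theorem 1.

*Proposition* 2. Let $\gamma_n=1/n$, let $F$ have a bounded density, and let $0<F(x)<1$. Suppose either that $m_n=n^2$, or that (A3) holds and $F$ is constant near $x$. Then, for all large $r$, (2) does not hold uniformly over half-lines.

## 4 Application to confidence intervals

For $z>0$, consider the interval of Wilson (1927) computed from the recursive estimator:

$$\mathcal C_n=\{p\in[0,1]:n(F_n(x)-p)^2\le z^2p(1-p)\}.$$

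With the empirical distribution function in place of $F_n$, the coverage probability has oscillations of order $n^{-1/2}$ (Brown, Cai and DasGupta (2002)). Light smoothing removes them, as it does for quantiles in Chen and Hall (1993).

*Corollary* 2. Let $\gamma_n=1/n$, let (A1) and (A3) hold with $1<a<2$, and let $F$ be twice differentiable at $x$. Then

$$\mathbb P(F(x)\in\mathcal C_n)=2\Phi(z)-1+\frac{2z\varphi(z)V(x)}{(2-a)\sigma^2(x)}\,m_n^{-1/2}\,(1+o(1)).$$

The interval is therefore conservative for large $n$. Its coverage error is $n^{-a/2+o(1)}$, with an exponent as close to $-1$ as desired, and no derivative of $F$ has to be estimated.

## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always taken large enough. Fourier transforms use the kernel $e^{iuy}$.

### 5.1 Preliminary estimates

The first part of the next lemma is standard; compare Mokkadem, Pelletier and Slaoui (2009).

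*Lemma* 1. Let (A2)–(A4) hold.

1. Let $p>0$, $(u_n)\in\mathcal{GS}(-\beta)$ and $\beta\xi<p$. If $y_n=(1-\gamma_n)^py_{n-1}+\gamma_nu_n(z+o(1))$ for large $n$, then $y_n/u_n\to z/(p-\beta\xi)$.
2. If $p\ge1$ and $(p-1)\xi<p$, then $\sum_k|w_{n,k}|^p\sim\gamma_n^{p-1}/(p-(p-1)\xi)$.
3. For each $\varepsilon'>0$ there is $\eta>0$ with the following property. If $N=\lfloor\eta/\gamma_n\rfloor$ and $B_n=\{n-N+1,\ldots,n\}$, then $w_{n,k}\asymp\gamma_n$ and $|m_k/m_n-1|\le\varepsilon'$, uniformly for $k\in B_n$.

*Proof.* We have $u_{n-1}/u_n=1+(\beta\xi+o(1))\gamma_n$. Hence $e_n=y_n/u_n-z/(p-\beta\xi)$ satisfies $|e_n|\le(1-c\gamma_n)|e_{n-1}|+o(\gamma_n)$. Since $\sum\gamma_n=\infty$, part 1 follows. Part 2 is the case $u_n=\gamma_n^{p-1}$.

In part 3, $N\le(\xi+1)\eta n$. For small $\eta$, regular variation gives the claim on $m_k$, and also $\gamma_n/2\le\gamma_k\le2\gamma_n$ on $B_n$. The product in (1) then lies between $1-2\eta$ and $1$. ∎

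If $\xi<2$, part 2 applies to $p=2$ and to some $p\in(2,3)$. Together with part 3, this gives

$$\sum_kw_{n,k}^2\asymp\gamma_n,\qquad\max_k|w_{n,k}|\le n^{-c}\sqrt{\gamma_n},\qquad C^{-1}\gamma_n^{(r+1)/2}\le\delta_{n,r}\le Cn^{-c(r+1)}.\tag{5}$$

If $\xi\le1$, part 2 applies to $p=r+3$. This proves the last sentence of Theorem 1.

Given $X_k$, the number $Z_k$ is the probability that a binomial $(m_k,x)$ variable is at least $m_kX_k$. By Hoeffding's inequality,

$$|Z_k-\mathbb I\{X_k\le x\}|\le e^{-2m_k(X_k-x)^2}.\tag{6}$$

Under (A1), there is therefore $c_*>0$ such that, for each $\varepsilon'>0$ and all large $k$,

$$\mathbb P(Z_k\le\varepsilon')\ge c_*,\qquad\mathbb P(Z_k\ge1-\varepsilon')\ge c_*.\tag{7}$$

Next, let $Z\in[0,1]$ have characteristic function $\phi$, and let $Z'$ be an independent copy. From $1-|\phi(v)|^2=\mathbb E[1-\cos v(Z-Z')]$ we get

$$|\phi(v)|\le\exp(-cv^2\operatorname{Var}Z),\qquad|v|\le1.\tag{8}$$

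We also use Selberg's majorants and minorants (see Vaaler (1985)). For a bounded interval $J$ and $U>0$, there are continuous integrable functions $\psi_-\le\mathbb I_J\le\psi_+$ whose Fourier transforms vanish outside $[-U,U]$ and which satisfy $\int|\psi_\pm-\mathbb I_J|=2\pi/U$. Let $\nu$ be a probability measure and $g$ a bounded integrable real function. Fourier inversion applied to $\psi_\pm$ gives

$$\Big|\nu(J)-\int_Jg\Big|\le\frac{2\pi\|g\|_\infty}U+\frac1{2\pi}\int_{-U}^U\Big(\min\Big\{|J|,\frac2{|u|}\Big\}+\frac{2\pi}U\Big)|\hat\nu(u)-\hat g(u)|\,du.\tag{9}$$

This extends to unbounded intervals by passing to the limit.

### 5.2 The characteristic function at high frequencies

Write $b_j=b_j(m,x)$ and $T_j=T_j(m,x)=b_j+\cdots+b_m$, so that $Z_k=T_{\lceil m_kX_k\rceil}(m_k,x)$. We must integrate a power of the characteristic function over an exponentially long range. To do so we count, one scale at a time, the frequencies at which it can be large. The counting is in the spirit of the Erdős–Kahane argument for Bernoulli convolutions (see Peres, Schlag and Solomyak (2000)). The use of subadditivity on level sets goes back to Halász (1977).

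*Lemma* 2. Let (A1) hold, and fix $0<\rho<\kappa$ and $c_1>0$. There are $c,C>0$ such that the following holds for all large $m$. Let the law of $Z$ dominate $c_1$ times the law of $T_{\lceil mX_1\rceil}$, and let $\phi$ be its characteristic function. If $\log m\le L\le\rho m$, $N\ge1$ and

$$\Lambda:=\frac{cN\log(2+m/L)}{\sqrt{mL}}\ge2\log m,$$

then

$$\int_1^{e^L}|\phi(v)|^N\,dv\le Cm^3\big(e^{-cN/\sqrt m}+e^{-\Lambda}\big).$$

*Proof.* Choose $y_1\in I$ with $D(y_1)>\rho$. Suppose that $y_1>x$, and let $j_0=\lceil mx\rceil$. By (A1),

$$\mathbb P(Z=T_j)\ge c_2/m\qquad(j_0\le j\le my_1)$$

for some $c_2>0$. This is the only property of $Z$ that we use. The case $y_1<x$ reduces to it on replacing $(x,y_1,Z)$ by $(1-x,1-y_1,1-Z)$, because $1-T_j(m,x)=T_{m+1-j}(m,1-x)$.

Put $\Delta_j(v)=\mathbb E|e^{iv(T_j-Z)}-1|^2$. The $T_j$ are distinct and $2(1-|\phi(v)|^2)=\mathbb E|e^{iv(Z'-Z)}-1|^2$, so

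$$|\phi(v)|^N\le\exp\Big(-\frac{c_2N}{4m}\sum_{j_0\le j\le my_1}\Delta_j(v)\Big).\tag{10}$$

The triangle inequality gives

$$\Delta_j(v-v')\le2\Delta_j(v)+2\Delta_j(v'),\tag{11}$$

and, whenever $|v(T_j-T_{j'})|\le1$,

$$\Delta_j(v)+\Delta_{j'}(v)\ge\tfrac12|e^{iv(T_j-T_{j'})}-1|^2\ge\tfrac14v^2(T_j-T_{j'})^2.\tag{12}$$

Finally, $b_j$ decreases for $j\ge j_0$, since

$$\frac{b_j}{b_{j+1}}=1+\frac{j-mx+1-x}{(m-j)x}.\tag{13}$$

*Step 1: frequencies up to $v_0=1/b_{j_0}$.* Let $H_0=\lceil\sqrt m\rceil$. By Stirling's formula, $b_j\asymp m^{-1/2}$ for $j_0\le j\le j_0+2H_0$. For $1\le v\le v_0$, take $h=\min\{H_0,\lfloor v_0/v\rfloor\}$. Then $c\le v(T_j-T_{j+h})\le1$ for $j_0\le j\le j_0+H_0$. By (10) and (12),

$$\int_1^{v_0}|\phi|^N\le C\sqrt m\,e^{-cN/\sqrt m}.$$

*Step 2: the scales.* Let $H=\lceil\sqrt{m/L}\rceil$ and $\mathcal G=\{j_0\le j\le m:b_j\ge e^{-L}m^{-3}\}$. We have $b_j\le e^{-mD(j/m)}$ and $D(y)\ge2(y-x)^2$, and $D$ increases on $[x,1]$. Since $\log m\le L\le\rho m$, every $j\in\mathcal G$ satisfies $j<my_1$ and $j-mx\le\sqrt{2mL}$. By (13),

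$$0<\log(b_j/b_{j+1})\le C_0/H\qquad(j\in\mathcal G),\tag{14}$$

where $C_0$ depends only on $x$, $y_1$ and $\rho$.

Fix an integer $Q_0>\max(3,e^{C_0})$ and let $Q=Q_0H$. For large $m$ we have $2+m/L\le Q^2\le m^2$ and $v_0\le e^L$. Put $v_l=Q^lv_0$, and let $l^*$ be the largest $l$ with $v_l\le e^L$. Then $0\le l^*\le L$. For $0\le l\le l^*$, define

$$G_l=\{j_0\le j\le m:Q^{-3}<v_lb_j\le1\},\qquad\chi_l(v)=\frac{c_2N}{12m}\sum_{j\in G_l}\Delta_j(v).$$

Each $G_l$ is contained in $\mathcal G$, and no index lies in more than three of these sets. Hence $|\phi|^N\le\exp(-\sum_l\chi_l)$.

*Step 3: a lower bound at one scale.* We claim that, if the constant in the definition of $\Lambda$ is small enough,

$$\chi_l(v)\ge4\Lambda\qquad(v_l\le v\le v_{l+1}).\tag{15}$$

Fix such a $v$, and let $S=\{j_0\le j\le m:Q^{-1}\le vb_j\le1\}$. The increasing sequence $-\log(vb_j)$ is nonpositive at $j_0$. As long as it is at most $\log Q$, the index $j$ lies in $\mathcal G$, so the next increment is at most $C_0/H$. Therefore

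$$|S|\ge\lfloor H\log Q/C_0\rfloor\ge H\log Q/(2C_0).$$

Let $j\in S$, so that $Q^{-2}\le v_lb_j\le1$. Induction using (14) shows that $b_{j+h}\ge e^{-C_0h/H}b_j$ and $j+h\in G_l$ for $0\le h\le H$. Take $h(j)=\min\{H,\lfloor1/(vb_j)\rfloor\}\ge1$. Then

$$1\ge vh(j)b_j\ge v(T_j-T_{j+h(j)})\ge e^{-C_0}vh(j)b_j\ge e^{-C_0}/Q_0.$$

The function $h(j)$ is nondecreasing, so $j\mapsto j+h(j)$ is injective. Summing (12) over these pairs gives $\sum_{j\in G_l}\Delta_j(v)\ge c|S|\ge cH\log Q$. This proves (15).

*Step 4: counting.* Let $M_l$ be the supremum of $\int_E\exp(-\sum_{l'<l}\chi_{l'})$ over all intervals $E$ of length $v_l$. Then $M_0=v_0$.

Consider an interval $E$ of length $v_{l+1}$, and two points $v>v'$ of $E$ at which $\chi_l<\Lambda$. By (11), $\chi_l(v-v')<4\Lambda$, so (15) forces $v-v'<v_l$. Thus $E\cap\{\chi_l<\Lambda\}$ lies in a single interval of length $v_l$. The rest of $E$ is covered by $Q$ intervals of length $v_l$, and on it $e^{-\chi_l}\le e^{-\Lambda}$. Consequently

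$$M_{l+1}\le(1+Qe^{-\Lambda})M_l\le(1+1/m)M_l,$$

and $M_l\le e^\rho v_0$ for $l\le l^*$. Using (15) once more,

$$\int_{v_0}^{e^L}|\phi|^N\le\sum_{l=0}^{l^*}e^{-4\Lambda}QM_l\le Cm^3e^{-\Lambda}.$$

Together with Step 1, this proves the lemma. ∎

Define $d\mathbb P_\theta=e^{\theta F_n(x)-K_n(\theta)}d\mathbb P$. Under $\mathbb P_\theta$ the $Z_k$ remain independent. The density of the new law of $Z_k$ with respect to the old one lies between $e^{-|\theta w_{n,k}|}$ and $e^{|\theta w_{n,k}|}$.

*Lemma* 3. Let (A1)–(A4) hold, let $(L_n)$ be admissible, and fix $A,\Theta>0$. Uniformly for $|\theta|\le\Theta/\gamma_n$, we have $K_n''(\theta)\ge c\gamma_n$ and

$$\int_{\gamma_n^{-1/2}\log n}^{n^Ae^{L_n}}\big|\mathbb E_\theta e^{i\omega F_n(x)}\big|\,d\omega=O(n^{-A}).$$

*Proof.* We may assume $A\ge3$. Choose $\rho<\kappa$ and $\varepsilon'>0$ with $\limsup L_n/m_n<(1-\varepsilon')\rho$, and take $B_n$ and $N$ from Lemma 1. For $k\in B_n$, the law of $Z_k$ under $\mathbb P_\theta$ dominates a fixed positive multiple of its law under $\mathbb P$. By (7) its variance is bounded below, which gives the first claim.

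Let $\phi_k$ be the characteristic function of $Z_k$ under $\mathbb P_\theta$, and put $L=L_n+A\log n$. By the inequality of arithmetic and geometric means,

$$\big|\mathbb E_\theta e^{i\omega F_n(x)}\big|\le\prod_{k\in B_n}|\phi_k(w_{n,k}\omega)|\le\frac1N\sum_{k\in B_n}|\phi_k(w_{n,k}\omega)|^N.$$

The integral is therefore at most

$$C\gamma_n^{-1}\max_{k\in B_n}\int_{c\sqrt{\gamma_n}\log n}^{e^L}|\phi_k(v)|^N\,dv.$$

By (8), the range $v\le1$ contributes at most $e^{-c\log^2n}$ to the last integral.

For $v\ge1$ we apply Lemma 2 with $m=m_k$, noting that $\log m_k\le L\le\rho m_k$. Since $a<2\alpha$, we have $N/\sqrt{m_k}\ge n^c$. Also $\Lambda/\log n\to\infty$. Indeed, if $L_n\ge\log n$, then $L\asymp L_n$ and this follows from admissibility. Otherwise $L\le(A+1)\log n$ and $\Lambda\ge n^c$. All contributions are thus smaller than any power of $n$. ∎

### 5.3 Proof of Theorem 1

*Step 1: the saddlepoint.* We show that, for some fixed $\Theta$, each $t\in[\varepsilon,1-\varepsilon]$ equals $K_n'(\theta)$ with $|\theta|\le\Theta/\gamma_n$.

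Fix $\varepsilon'\in(0,\varepsilon/7)$, and let $n'$ be the largest integer with $\sum_{n'<k\le n}\gamma_k\ge\log(1/\varepsilon')$. By (A4), $n'\ge cn$. Hence $w_{n,k}\ge c\gamma_n$ for $n'<k\le n$. These weights have sum $1-\prod_{n'<k\le n}(1-\gamma_k)\in[1-\varepsilon',1]$. By Lemma 1(2) with $p=1$, $\sum_{k\le n'}|w_{n,k}|\le2\varepsilon'$.

Take $\theta=\Theta/\gamma_n$. For $k>n'$ and $\Theta$ large, (7) gives

$$\mathbb P_\theta(Z_k\le1-2\varepsilon')\le c_*^{-1}e^{-\varepsilon'\theta w_{n,k}}\le\varepsilon'.$$

Therefore $K_n'(\theta)\ge(1-3\varepsilon')(1-\varepsilon')-2\varepsilon'>1-\varepsilon$. In the same way $K_n'(-\theta)\le5\varepsilon'<\varepsilon$. Since $K_n'$ is continuous and strictly increasing, the claim follows.

*Step 2: expansion under the tilted law.* The estimates of this step are uniform for $|\theta|\le\Theta/\gamma_n$. By (5) and Lemma 3, $s^2\asymp\gamma_n$. Let $t=K_n'(\theta)$, and let $\nu$ be the law of $(F_n(x)-t)/s$ under $\mathbb P_\theta$.

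This variable is a sum of independent centred terms bounded by $|w_{n,k}|/s$. Put $\zeta_n=\delta_{n,r}^{1/(r+1)}=O(n^{-c})$. Hölder's inequality and (5) give

$$|\lambda_j|\le C\sum_k|w_{n,k}/s|^j\le C\zeta_n^{j-2},\qquad3\le j\le r+3.$$

Let $u_n=s\gamma_n^{-1/2}\log n\asymp\log n$. For $|u|\le u_n$ we have $\max_k|uw_{n,k}/s|\to0$. Taylor expansion of the logarithm of each factor of $\hat\nu$ yields

$$\hat\nu(u)=\exp\Big(-\frac{u^2}2+R_u(1)+O(\delta_{n,r}|u|^{r+3})\Big),\qquad R_u(z)=\sum_{j=3}^{r+2}\frac{\lambda_j(iu)^jz^{j-2}}{j!}.$$

We have $|R_u(z)|\le C$ on the disc $|z|\le1/(\zeta_n(|u|+|u|^3))$, whose radius exceeds $2$. Cauchy's estimates for the Taylor coefficients of $e^{R_u(z)}$ then give

$$|\hat\nu(u)-\hat g_r(u)|\le C\delta_{n,r}(|u|+|u|^3)^{r+1}e^{-u^2/2},\qquad|u|\le u_n.$$

By (5) we can fix $A$ with $n^{-A}\le\gamma_n\delta_{n,r}$. Put $U=sn^Ae^{L_n}$. On $u_n\le|u|\le U$, Lemma 3 bounds the integral of $|\hat\nu|$ by $O(n^{-A})$. The integral of $|\hat g_r|$ there is $O(e^{-c\log^2n})$. Hence

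$$\int_{-U}^U(1+|u|^{-1})|\hat\nu(u)-\hat g_r(u)|\,du\le C\delta_{n,r}.$$

Let $h_0=\gamma_ne^{-L_n}/s$, so that $1/U\le\delta_{n,r}h_0$. By (9), for every interval $J'$,

$$\Big|\nu(J')-\int_{J'}g_r\Big|\le C\delta_{n,r}\big(\min\{|J'|,1\}+h_0\big).\tag{16}$$

Take $\theta=0$ and $J'=(J-\mu_n)/s_n$. Then $h_0\le\min\{|J'|,1\}$, and (2) follows.

*Step 3: removing the tilt.* Take $t=t_J$ and $J'=(J-t)/s$. The closure of $J'$ contains $0$, and $\theta y\ge0$ on $J'$. For $0<z<1$, the set $J_z=\{y\in J':e^{-\theta sy}>z\}$ is an interval whose closure contains $0$. By Fubini's theorem,

$$\mathbb P(F_n(x)\in J)=e^{K_n(\theta)-\theta t}\int_0^1\nu(J_z)\,dz,\qquad\int_Jp_{n,r}(y;t)\,dy=e^{K_n(\theta)-\theta t}\int_0^1\Big(\int_{J_z}g_r\Big)dz.$$

Put $W=\int_0^1\min\{|J_z|,1\}\,dz$. Considering only $z\le1/e$, we find

$$W\ge e^{-1}\min\{|J'|,1,|\theta s|^{-1}\}\ge ch_0.$$

By (16), the two integrals in $z$ differ by at most $C\delta_{n,r}W$.

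On the other hand, $g_r\to\varphi$ both uniformly and in $L^1$. Since the closure of $J_z$ contains $0$, this gives $\int_{J_z}g_r\ge c\min\{|J_z|,1\}$. The second integral in $z$ is thus at least $cW$, and (3) follows. ∎

### 5.4 Proof of Theorem 2

Here $\alpha=1$. The identity $d_{k-1}/d_k=(1-\gamma_k)\gamma_{k-1}/\gamma_k$ shows that $(d_k)\in\mathcal{GS}(1/\xi-1)$. Increasing $k_0$ only multiplies $(d_k)$ by a constant. So we may assume that $1<d_k/d_{k+1}<2$ and $\operatorname{Var}Z_k\ge c$ for $k\ge k_0$.

Let $\pi_n=\prod_{j=k_0}^n(1-\gamma_j)$. Then $w_{n,k}=\pi_nd_k$, and this extends to $k<k_0$ with suitable constants $d_k$. With $\tau_n=s_n/\pi_n$,

$$Y_n:=\frac{F_n(x)-\mu_n}{s_n}=\frac1{\tau_n}\sum_{k=1}^nd_k(Z_k-\mathbb EZ_k),\qquad\tau_n^2\asymp\sum_{k=k_0}^nd_k^2.$$

If $\sum d_k^2=\infty$, Lindeberg's theorem gives a standard normal limit. Otherwise $Y_n$ converges in $L^2$. The limit then has a bounded, nondegenerate, independent summand, so it is not Gaussian by Cramér's decomposition theorem.

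Let $\nu_n$ be the law of $Y_n$. We claim that

$$|\hat\nu_n(u)|\le e^{-c|u|},\qquad1\le|u|\le\tau_n/d_{\lfloor n/2\rfloor}.\tag{17}$$

Let $k_1\le n/2$ be the least index $k\ge k_0$ with $|u|d_k\le\tau_n$. By (8),

$$|\hat\nu_n(u)|\le\exp\Big(-cu^2\tau_n^{-2}\sum_{k=k_1}^nd_k^2\Big).$$

If this sum is at least half of $\sum_{k=k_0}^nd_k^2$, then (17) follows. Otherwise $k_1>k_0$, and

$$\tau_n^2\le C\sum_{k_0\le k<k_1}d_k^2\le Ck_1^2d_{k_1}^2\le Ck_1^2\tau_n^2/u^2.$$

The middle inequality holds because $\sum_{j\le k}d_j^2=k^{o(1)}$, whereas $k^2d_k^2=k^{2/\xi+o(1)}$. So $k_1\ge c|u|$. By minimality of $k_1$ and regular variation, $|u|d_k\ge c\tau_n$ for $k_1\le k\le2k_1$. These indices alone give (17).

The range in (17) grows to infinity, so the limiting characteristic function obeys the same bound for $|u|\ge1$. The limit law therefore has a bounded real-analytic density $g$.

Put $U=s_nne^{L_n}$. Since $\tau_n/d_{\lfloor n/2\rfloor}\asymp s_n/\gamma_n$, Lemma 3 covers the frequencies between this value and $U$. With (17) and dominated convergence, we get $\int_{-U}^U|\hat\nu_n-\hat g|\to0$. Now apply (9) to $J'=(J-\mu_n)/s_n$, for which $|J'|\ge n/U$. This gives (4). ∎

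### 5.5 Proofs of Theorem 3 and Proposition 2

In this subsection $nF_n(x)=Z_1+\cdots+Z_n$, and $s_n\asymp n^{-1/2}$ by (6).

*Proof of Theorem 3.* The positive assertions are (2) with $r=0$ and $I=(0,1)$.

Let $x$ have denominator $q$. Then $F_n(x)\in n^{-1}q^{-m_n^*}\mathbb Z$, where $m_n^*=\max_{k\le n}m_k\sim m_n$. If $\rho>\log q$, some interval of length $e^{-L_n}$ within distance $1/n$ of $\mu_n$ avoids this lattice. Its probability is zero, while its Gaussian mass is asymptotic to $\varphi(0)e^{-L_n}/s_n$. This proves part 1.

For part 2, write $L=L_n$ and suppose that $Lm_n/n^2\to\infty$. Then $\log n=o(L)$, and Lemma 1(1) gives

$$\sum_{k\le n}m_k^{-1/2}\asymp nm_n^{-1/2}=o(\sqrt L).$$

Let $\mathcal E=\{k\le n:m_k\le16\|f\|_\infty^2L\}$. For any fixed $a'\in(1,a)$, we have $|\mathcal E|\le CL^{1/a'}$. For $k\in\mathcal E$, the variable $Z_k$ takes at most $m_k+1$ values, so one value $z_k$ has probability at least $c/L$. For $k\notin\mathcal E$,

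$$\mathbb P\big(|X_k-x|\le\sqrt{L/m_k}\big)\le2\|f\|_\infty\sqrt{L/m_k}\le1/2.$$

Consider the event that $Z_k=z_k$ for all $k\in\mathcal E$, and that $|X_k-x|>\sqrt{L/m_k}$ for all other $k\le n$. Its probability is at least

$$\exp\Big(-CL^{1/a'}\log L-C\sqrt L\sum_{k\le n}m_k^{-1/2}\Big)=e^{-o(L)}.$$

On this event, (6) places $F_n(x)$ within $e^{-2L}$ of one of the points $(j+\sum_{k\in\mathcal E}z_k)/n$, $0\le j\le n$. So some interval of length $e^{-L}$ has probability at least $e^{-o(L)}/(n+1)=e^{-o(L)}$. The local limit theorem would bound this probability by $C\sqrt n\,e^{-L}$, a contradiction. ∎

*Proof of Proposition 2.* In both cases, (6) gives $\mathbb E\min(Z_k,1-Z_k)\le C/k$. Let $\omega_n=2\pi+1/n$. Then $|1-\mathbb Ee^{i\omega_nZ_k}|\le C/k$ for $k\le n$. For each of the finitely many $k$ with $C/k>1/2$, the characteristic function of $Z_k$ is entire and not identically zero, so it vanishes at most to a finite order at $2\pi$. Multiplying the factors, we obtain

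$$|\mathbb Ee^{i\omega_nnF_n(x)}|\ge n^{-C'}$$

for some constant $C'$.

Suppose that (2) holds uniformly over half-lines. The Edgeworth approximation to the law of $nF_n(x)$ has exponentially small total variation outside $[-n,2n]$, and an exponentially small Fourier transform at $\omega_n$. Integration by parts on $[-n,2n]$ then gives $|\mathbb Ee^{i\omega_nnF_n(x)}|=O(n^{(1-r)/2})$. This is impossible for $r>2C'+1$. ∎

### 5.6 Proofs of Proposition 1 and the corollaries

*Proof of Proposition 1.* Let $m_kY$ and $m_kY'$ be independent binomial $(m_k,x)$ variables. Then $\mathbb EZ_k=\mathbb EF(Y)$ and $\mathbb EZ_k^2=\mathbb EF(\min(Y,Y'))$. By the central limit theorem and uniform integrability,

$$x-\mathbb E\min(Y,Y')=\tfrac12\mathbb E|Y-Y'|\sim\sqrt{x(1-x)/(\pi m_k)}.$$

Taylor expansion of $F$ at $x$ gives

$$\mathbb EZ_k=F(x)+\frac{b(x)+o(1)}{m_k},\qquad\operatorname{Var}Z_k=\sigma^2(x)-\frac{V(x)+o(1)}{\sqrt{m_k}}.\tag{18}$$

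Now apply Lemma 1(1) to the recursions

$$\mu_n-F(x)=(1-\gamma_n)(\mu_{n-1}-F(x))+\gamma_n(\mathbb EZ_n-F(x)),\qquad s_n^2=(1-\gamma_n)^2s_{n-1}^2+\gamma_n^2\operatorname{Var}Z_n.$$

For part 1, take $u_n=\gamma_n^{1/2}$ and $u_n=\gamma_n$ respectively. For part 2, take $u_n=\tilde m_n^{-1}$ and $u_n=\tilde m_n^{-2}$. ∎

*Proof of Corollary 1.* By (7), $\liminf\mu_n>0$. After decreasing $\varepsilon$ if necessary, the first formula is (3) with $r=0$ and $J=[t,\infty)$.

If $t_n-\mu_n\to0$, the bound $K_n''\ge c\gamma_n$ gives $\theta\gamma_n\to0$. Choose $p\in(2,3)$ with $(p-1)\xi<p$. Uniformly for $0\le\theta'\le\theta$,

$$|K_n''(\theta')-s_n^2|\le C\sum_kw_{n,k}^2\min\{1,|\theta w_{n,k}|\}\le C\gamma_n(\theta\gamma_n)^{p-2}=o(s_n^2).$$

Hence $\theta s\sim(t_n-\mu_n)/s_n$ and $\theta t_n-K_n(\theta)\sim\theta^2s^2/2$. The remaining factor $e^{\theta^2s^2/2}(1-\Phi(\theta s))$ is of order $1/(\theta s)$, which is negligible on the logarithmic scale. ∎

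*Proof of Corollary 2.* Since $\sum m_k^{-1}<\infty$, (18) gives $\beta_n:=(\mu_n-F(x))/s_n=O(n^{-1/2})$. With Lemma 1(1), it also gives

$$ns_n^2=\sigma^2(x)-\frac{2V(x)+o(1)}{(2-a)\sqrt{m_n}},\qquad z_n:=\frac{z\sigma(x)}{\sqrt n\,s_n}=z+\frac{zV(x)+o(1)}{(2-a)\sigma^2(x)\sqrt{m_n}}.$$

By (2) with $r=1$, the coverage probability is $\int_{-z_n-\beta_n}^{z_n-\beta_n}g_1+O(n^{-1})$. The function $\varphi$ is even, while $g_1-\varphi$ is odd and uniformly $O(n^{-1/2})$. The integral is therefore $2\Phi(z_n)-1+O(n^{-1})$. Since $n^{-1}=o(m_n^{-1/2})$, and $V(x)>0$ by (A1), the result follows. ∎

## 6 Conclusion

At points where the density is bounded below, the weak limit theorem of Jmaei and Slaoui extends to a local limit theorem on exponentially short intervals, throughout their range of stepsizes and orders. When $\lim n\gamma_n>1/2$, the approximation holds to every order and with relative error in the large deviation range.

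For $\gamma_n=1/n$ and a bounded, continuous, positive density, we found the critical order of $L_n$ at every $x$ when $1<a<2$. When $a<1$, we found it at rational $x$, with the exact constant at $x=1/q$ and $x=1-1/q$. We have not determined the critical scale at irrational points when $a<1$, or for other stepsizes. All the results concern a fixed point $x$.

## References

Adell, J. A., Alcalá, J. T. and Sangüesa, C. (2025), 'Random positive linear operators and their applications to nonparametric statistics', arXiv:2508.13931.

Angst, J. and Poly, G. (2017), 'A weak Cramér condition and application to Edgeworth expansions', *Electronic Journal of Probability*, **22**, no. 59.

Bahadur, R. R. and Ranga Rao, R. (1960), 'On deviations of the sample mean', *Annals of Mathematical Statistics*, **31**, 1015–1027.

Bojanic, R. and Seneta, E. (1973), 'A unified theory of regularly varying sequences', *Mathematische Zeitschrift*, **134**, 91–106.

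Brown, L. D., Cai, T. T. and DasGupta, A. (2002), 'Confidence intervals for a binomial proportion and asymptotic expansions', *Annals of Statistics*, **30**, 160–201.

Chen, S. X. and Hall, P. (1993), 'Smoothed empirical likelihood confidence intervals for quantiles', *Annals of Statistics*, **21**, 1166–1181.

Daniels, H. E. (1954), 'Saddlepoint approximations in statistics', *Annals of Mathematical Statistics*, **25**, 631–650.

Galambos, J. and Seneta, E. (1973), 'Regularly varying sequences', *Proceedings of the American Mathematical Society*, **41**, 110–116.

García-Soidán, P. H., González-Manteiga, W. and Prada-Sánchez, J. M. (1997), 'Edgeworth expansions for nonparametric distribution estimation with applications', *Journal of Statistical Planning and Inference*, **65**, 213–231.

Halász, G. (1977), 'Estimates for the concentration function of combinatorial number theory and probability', *Periodica Mathematica Hungarica*, **8**, 197–211.

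Jmaei, A. and Slaoui, Y. (n.d.), 'Recursive kernel distribution estimators defined by stochastic approximation method using Bernstein polynomials', Université de Poitiers.

Jmaei, A., Slaoui, Y. and Dellagi, W. (2017), 'Recursive distribution estimator defined by stochastic approximation method using Bernstein polynomials', *Journal of Nonparametric Statistics*, **29**, 792–805.

Konakov, V., Mammen, E. and Huang, L. (2023), 'Local limit theorems and strong approximations for Robbins-Monro procedures', arXiv:2304.10673.

Leblanc, A. (2012), 'On estimating distribution functions using Bernstein polynomials', *Annals of the Institute of Statistical Mathematics*, **64**, 919–943.

Major, P. and Révész, P. (1973), 'A limit theorem for the Robbins-Monro approximation', *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **27**, 79–86.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), 'The stochastic approximation method for the estimation of a multivariate probability density', *Journal of Statistical Planning and Inference*, **139**, 2459–2478.

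Ouimet, F. (2021), 'Asymptotic properties of Bernstein estimators on the simplex', *Journal of Multivariate Analysis*, **185**, 104784.

Peres, Y., Schlag, W. and Solomyak, B. (2000), 'Sixty years of Bernoulli convolutions', in *Fractal Geometry and Stochastics II*, Birkhäuser, 39–65.

Robbins, H. and Monro, S. (1951), 'A stochastic approximation method', *Annals of Mathematical Statistics*, **22**, 400–407.

Slaoui, Y. (2022), 'Moderate deviation principles for nonparametric recursive distribution estimators using Bernstein polynomials', *Revista Matemática Complutense*, **35**, 147–158.

Vaaler, J. D. (1985), 'Some extremal functions in Fourier analysis', *Bulletin of the American Mathematical Society*, **12**, 183–216.

Vitale, R. A. (1975), 'A Bernstein polynomial approach to density function estimation', *Statistical Inference and Related Topics*, **2**, 87–99.

Wilson, E. B. (1927), 'Probable inference, the law of succession, and statistical inference', *Journal of the American Statistical Association*, **22**, 209–212.
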